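# Learning Collective Behavior from Head Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Collective behavior is usually recorded and forecast as totals. We ask how much of it must be observed before the totals can be simulated, and whether it helps to know who did what. Consider $N$ agents with arbitrary multiplicative crowd affinity strategies over $K$ actions. For fixed $K$, horizon and accuracy, we show that the answer is $\Theta((\log N)^{2K-2})$ trajectories if the agents are anonymous, and $\Theta((\log N)^{\max\{2,K-1\}})$ if they are identified. Both bounds are attained by efficient algorithms.

## 1 Introduction

Kearns and Wortman [13] proposed a model in which an observer watches a population of interacting agents and must learn to simulate it. Their main examples are *crowd affinity* strategies, in which each agent combines private preferences with the current popularity of each action. Although their stated interest is in the collective, their algorithms follow every individual and estimate every strategy, using a number of trajectories polynomial in the population size $N$. Yet the records of elections and markets typically contain only head counts, and head counts are typically all that one wants to predict.

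In this paper, we determine how the cost of learning the head counts grows with $N$. As an example, suppose that each week $N$ voters choose among $K$ parties. Each voter picks a party with probability proportional to its share last week times the voter's own unknown liking for it. One pollster sees only the weekly totals, while another sees every voter's choices. Both must generate sequences of totals whose distribution is close to the true one in $\mathcal L_1$. This requires predicting each total to within its standard deviation, which is at most $\sqrt N$, from starting points that they have probably never seen. How much data does each pollster need?

Both need only a polylogarithmic number of trajectories, however varied the voters are. With two parties they need the same number, up to a constant factor. With three or more, the first needs the *square* of what the second needs.

From a single fixed state, the next vector of counts has a Poisson multinomial distribution. One such distribution can be learned from a number of samples independent of $N$ [5, 6, 4, 8], but here there are about $N^{K-1}$ of them, one per state. The closest earlier work we know is that of Fotakis, Kontonis, Krysta and Spirakis [11] on learning a different linked family, the powers of a Poisson binomial distribution, from queries of the learner's choosing. Their algorithms with few samples are for equal or well-separated parameters. Aggregate data have also been studied for identical, noninteracting individuals [2], and compared with individual data in terms of identification [3] and by simulation [15]. We know of no earlier bound sublinear in $N$ for either pollster.

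Our contributions are the following:

- A reduction of learning head counts to the production of a single approximate draw of the next counts.
- An algorithm for anonymous data that runs in time polylogarithmic in $N$. It also handles populations that mix crowd affinity and crowd aversion.
- An algorithm for identified data that reuses each agent's past choices without estimating its preferences.
- Lower bounds that match both algorithms' dependence on $N$.

Section 2 defines the model, and Section 3 describes the strategy classes and states the main theorem. Section 4 gives the reduction, Section 5 the algorithms, and Section 6 the lower bounds. Section 7 concludes. Technical lemmas are proved in the appendix.

## 2 The Model

### 2.1 Agent Strategies and Head Counts

There are $N\ge 3$ agents and a set $\mathcal S=\{1,\dots,K\}$ of actions. A state $\vec s\in\mathcal S^N$ has a *count vector* $n$, where $n_a$ is the number of agents playing $a$. A *strategy* $c$ maps each count vector $n$ to a distribution $c(n)$ over $\mathcal S$.

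Agent $i$ has an unknown strategy $c_i$ from a known class $\mathcal C$. The initial state is drawn from an unknown distribution $P$. At each step, the agents independently apply their strategies to the current counts. The counts therefore form a Markov chain.

**Definition 1** *An **identified trajectory** is the sequence of states $\langle\vec s^{\,0},\dots,\vec s^{\,T}\rangle$. An **anonymous trajectory** is the corresponding sequence of count vectors $\langle n^0,\dots,n^T\rangle$.*

### 2.2 The Learning Model

We use the episodic criterion of [13], applied to the counts.

**Definition 2** *An algorithm **learns the head counts of $\mathcal C$** from $m$ anonymous (or identified) trajectories if the following holds for every population in $\mathcal C^N$ and every $P$. Given $m$ independent trajectories, it outputs a randomized model that extends any $n^0$ by $T$ further count vectors. With probability at least $1-\delta$, the resulting sequence, with $n^0$ drawn according to $P$, has a distribution within $\mathcal L_1$ distance $\epsilon$ of that of a true anonymous trajectory.*

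The restriction to counts is what makes sublinear bounds possible. Simulating the identified states includes learning a product of $N$ arbitrary Bernoulli distributions, which is well known to take $\Omega(N)$ samples.

Throughout, $K\ge2$ is fixed, $L=\ln N$, and $d_{TV}$ is half the $\mathcal L_1$ distance. The letter $C$ denotes constants that depend only on $K$ and may change from line to line. Degrees of polynomials may also depend on $K$.

## 3 Social Strategy Classes

### 3.1 Crowd Affinity and Crowd Aversion

A *multiplicative crowd affinity* strategy has positive weights $w_1,\dots,w_K$, with no bound on their ratios, and
$$c(n)_a=\frac{w_an_a}{\sum_b w_bn_b}.$$
More generally, call a strategy *linear-fractional* if
$$c(n)_a=\frac{\sum_b u_{ab}n_b}{\sum_b w_bn_b},\qquad u_{ab}\ge0,\quad w_b=\sum_a u_{ab}>0 .$$
Multiplicative strategies have diagonal $u$. The mixture strategies of [13] have $u_{ab}=(1-\alpha)\mathrm I(a=b)+\alpha w'_a$ for a preference distribution $w'$. Replacing $\mathrm I(a=b)$ by $\mathrm I(a\ne b)/(K-1)$ in these two classes gives their crowd aversion variants.

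We can now state our result.

**Theorem 3** *Let $\mathcal C$ be the class of multiplicative crowd affinity strategies.*

*(a) The head counts of $\mathcal C$ can be learned from $L^{2K-2}\cdot\mathrm{poly}(T,1/\epsilon,1/\delta)$ anonymous trajectories. The learner and its model run in time $\mathrm{poly}(L,T,1/\epsilon,1/\delta)$. The same holds for the class of all linear-fractional strategies.*

*(b) The head counts of $\mathcal C$ can be learned from $L^{\max\{2,K-1\}}\cdot\mathrm{poly}(T,1/\epsilon,1/\delta)$ identified trajectories, in time $N\cdot\mathrm{poly}(L,T,1/\epsilon,1/\delta)$.*

*(c) For every fixed $T\ge1$ and $\epsilon=\delta=1/10$, any algorithm needs $\Omega(L^{2K-2})$ anonymous trajectories.*

*(d) For the same parameters, any algorithm needs $\Omega(L^{\max\{2,K-1\}})$ identified trajectories.*

### 3.2 Threshold Strategies

Aggregation alone does not make learning easy, as the threshold strategies of Granovetter [12] show. Take $K=2$ and $T=1$, and let agent $i$ play action 1 exactly when $n_1\ge i+\xi_i$, for independent fair bits $\xi_i$. From $n_1=i$ the next count is $i-\xi_i$, and no other start reveals anything about $\xi_i$. With a uniform starting count, even an identified learner needs $\Omega(N)$ trajectories.

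## 4 A Reduction to Single Draws

### 4.1 Count Distributions

Let $p$ be an $N\times K$ matrix whose rows are distributions. Let $X_p$ be the count vector obtained by drawing one action independently from each row. For $A\subseteq\mathcal S$ and $x\in\mathbb R^K$, write $x(A)=\sum_{a\in A}x_a$, and define
$$V_{ab}=\sum_i p_{ia}p_{ib},\qquad v_A=\mathrm{Var}\,X_p(A)=\sum_{a\in A,\,b\notin A}V_{ab},\qquad \|x\|_p=\max_{A\subseteq\mathcal S}\frac{|x(A)|}{\sqrt{v_A}} .$$
Here $0/0=0$, and any other quotient by zero is infinite. The formula for $v_A$ reflects the fact that the covariance of $X_p$ is a graph Laplacian, which is also used in [4].

The next three lemmas are proved in Appendix A.

**Lemma 4** *For every $s\in\mathbb Z^K$, $d_{TV}(X_p+s,X_p)\le C\|s\|_p$.*

Changing every entry of $p$ by one percent can move $X_p$ by order $\sqrt N$ standard deviations. The second lemma says that the shape of the distribution nevertheless barely changes, however degenerate its covariance is.

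To state it we need a rounding rule. For $x\in\mathbb R^K$, let $[x]$ be an integer vector such that $\|[x]-x\|_\infty\le C$, and $[x](A)=0$ whenever $|x(A)|\le1$. Such a vector is easy to compute. The constraints define one of finitely many rational subspaces, and $x$ is within distance $C$ of it. We project $x$ onto that subspace and round its coordinates in a fixed basis of integer vectors.

**Lemma 5** *Suppose that $e^{-\eta}p_{ia}\le p'_{ia}\le e^{\eta}p_{ia}$ for all $i,a$, where $0<\eta\le1$. Let $\Delta=\mathrm EX_{p'}-\mathrm EX_p$. If $|x(A)-\Delta(A)|\le\lambda\sqrt{1+v_A}$ for all $A$, then*
$$d_{TV}(X_{p'},\,X_p+[x])\le C(\sqrt\eta+\lambda).$$

The third lemma is essentially known, with much better rates [4, 8]. We include a short proof of the form we need.

**Lemma 6** *For $0<\beta<1$ there is a procedure that turns $R=\mathrm{poly}(1/\beta)$ independent copies of $X_p$ into a distribution $H$ with $\mathrm E\,d_{TV}(H,X_p)\le\beta$. On any integer inputs, the procedure and sampling from $H$ take time polynomial in the input length.*

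### 4.2 The Reduction

For a given population, let $X_n$ denote $X_p$ for the matrix with rows $c_i(n)$. Write $\mu_n=\mathrm EX_n$ and $v_A(n)=\mathrm{Var}\,X_n(A)$. A *transition* consists of a count vector $n$, called its *source*, and the outcome of one step from $n$. The outcome is a count vector in the anonymous setting and a full state in the identified setting.

**Definition 7** *A **$\gamma$-simulator of size $m$** receives $m$ independent transitions with sources drawn from a distribution $D$, together with a query $n$, and outputs a vector $Y_n\in\mathbb Z^K$. For every population in $\mathcal C^N$ and every $D$, it must satisfy*
$$\mathrm E_{n\sim D}\,d_{TV}(Y_n,X_n)\le\gamma .$$
*The distribution of $Y_n$ includes the randomness of the transitions.*

A simulator may therefore borrow its randomness from the data, and need not be able to produce a second draw.

**Theorem 8** *If $\mathcal C$ has $\gamma$-simulators of size $m(\gamma)$ for all $\gamma>0$, then its head counts can be learned from $R\cdot m(\gamma)$ trajectories, where $R$ and $1/\gamma$ are $\mathrm{poly}(T,1/\epsilon,1/\delta)$. Each step of the model makes $R$ calls to the simulator and one to the procedure of Lemma 6.*

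**Proof:** Let $\beta=\epsilon\delta/(4T)$, take $R$ from Lemma 6, and let $\gamma=\beta/R$. As in [13], keep one uniformly random transition from each trajectory, and let $D$ be the distribution of its source. Store $R$ batches of $m(\gamma)$ transitions.

To take a step from $n$, the model runs the simulator on each batch, passes the $R$ outputs to Lemma 6, and draws from $H$. If the draw is not a count vector, it substitutes a fixed one, which cannot increase the error. Let $\hat X_n$ have the resulting distribution, conditional on the stored data.

For fixed $n$, the $R$ outputs are independent copies of $Y_n$. They can be coupled to $R$ independent copies of $X_n$ except with probability $R\,d_{TV}(Y_n,X_n)$. By convexity of $d_{TV}$,
$$\mathrm E_{\rm data}\,\mathrm E_{n\sim D}\,d_{TV}(\hat X_n,X_n)\le\beta+R\gamma=2\beta .$$
Now fix the data, and couple the model to the true chain until they first disagree. They disagree within $T$ steps with probability at most $T\,\mathrm E_{n\sim D}\,d_{TV}(\hat X_n,X_n)$. The expected $\mathcal L_1$ error is therefore at most $4T\beta=\epsilon\delta$, and Markov's inequality completes the proof. ■

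## 5 Learning Head Counts

### 5.1 Learning from Anonymous Trajectories

Our first simulator finds a transition whose source resembles the query and translates its outcome. By Lemma 5, a crude resemblance suffices. Only the translation must be estimated precisely, and this is a regression problem.

**Definition 9** *A class $\mathcal C$ is **$(\eta,d,\rho)$-locally linear** if the count vectors can be partitioned into cells, each with a nonempty list of real-valued features, with at most $d$ features in total, so that for every $c\in\mathcal C$ and every action $a$:*

1. *$c(n)_a\le e^\eta c(n')_a$ whenever $n$ and $n'$ lie in the same cell;*
2. *on each cell, $c(\cdot)_a$ is uniformly within $\rho$ of a linear combination of that cell's features.*

**Theorem 10** *An $(\eta,d,\rho)$-locally linear class with $0<\eta\le1$ has, for every $m\ge d$, an anonymous $\gamma$-simulator of size $2m$ with*
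$$\gamma= C\left(\sqrt\eta+\sqrt{d/m}+N\rho\sqrt d\right).$$

**Proof:** Extend each feature by zero outside its cell, and let $\phi(n)$ be the vector of all features. Let $(n^{(j)},Y^{(j)})$, $j\le m$, be the first $m$ transitions. For a count vector $n$, let $h\in\mathbb R^m$ be the vector of least Euclidean norm with $\sum_jh_j\phi(n^{(j)})=\phi(n)$, and put
$$\hat\mu_n=\sum_jh_jY^{(j)}.$$
By minimality, $h$ is supported on sources in the cell of $n$. If no such $h$ exists, put $\hat\mu_n=0$ and $\|h\|_2=\infty$.

We bound $h$ by a standard leave-one-out argument (see, for example, [9]). Form the matrix with rows $\phi(n^{(1)}),\dots,\phi(n^{(m)}),\phi(n)$, and let $\Pi$ be the orthogonal projection onto its column space. The vectors in the kernel of $\Pi$ with last coordinate 1 are exactly the vectors $(-h',1)$ with $\sum_jh'_j\phi(n^{(j)})=\phi(n)$. Hence
$$1-\Pi_{m+1,m+1}=\frac1{1+\|h\|_2^2}.$$
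The trace of $\Pi$ is at most $d$, and for $n\sim D$ the rows are exchangeable. It follows that
$$\mathrm E\min\{1,\|h\|_2^2\}\le 2d/m. \tag{1}$$

Given the sources, $\hat\mu_n(A)$ has variance at most $e^2\|h\|_2^2\,v_A(n)$ by the first condition of Definition 9. Its bias is at most $KN\rho(1+\sqrt m\,\|h\|_2)$ by the second. Define
$$\mathrm{err}(n)=\min\left\{1,\ \max_A\frac{|\hat\mu_n(A)-\mu_n(A)|}{\sqrt{1+v_A(n)}}\right\}.$$
Splitting according to whether $\|h\|_2\le1$ and using (1), we obtain, for $n\sim D$,
$$\mathrm E\,\mathrm{err}(n)\le C\left(\sqrt{d/m}+N\rho\sqrt d\right). \tag{2}$$

On query $n$, the simulator takes the first of the remaining $m$ transitions $(n',Y')$ whose source lies in the cell of $n$. It outputs
$$Y'+[\hat\mu_n-\hat\mu_{n'}].$$
If there is no such transition it outputs $n$. There are at most $d$ cells, so by exchangeability this happens with probability at most $d/m$.

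Otherwise, condition on the query, all sources, and the first $m$ outcomes. Then $Y'$ is distributed as $X_{n'}$. By Lemma 5, the output is within $C(\sqrt\eta+\mathrm{err}(n)+\mathrm{err}(n'))$ of $X_n$ in total variation.

Finally, $n'$ is independent of the first $m$ transitions, and for every $u$ the probability that it exists and equals $u$ is at most $D(u)$. Thus (2) also bounds the contribution of $\mathrm{err}(n')$, and averaging proves the theorem. ■

**Lemma 11** *For $0<\eta\le1$ and every integer $J\ge1$, the linear-fractional strategies are $(\eta,\,C(LJ/\eta)^{K-1},\,2^{-J})$-locally linear.*

**Proof:** Let $\mathcal S'$ be the support of $n$, and let $a_0$ be its least element. For $a\in\mathcal S'$ write $n_a/n_{a_0}=g_a(1+t_a)$, where $g_a$ is an integer power of $1+\eta/2$ and $0\le t_a<\eta/2$. The cell of $n$ is determined by $\mathcal S'$ and $g$. There are at most $C(L/\eta)^{K-1}$ cells.

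After division by $n_{a_0}$, the numerator and denominator of $c(n)_a$ each vary by a factor of at most $1+\eta/2$ on a cell. This gives the first condition.

On a cell, $c(n)_a=\ell(t)/(1+\pi\cdot t)$, where $\ell$ is affine and $\pi$ is a probability vector. Hence $c(n)_a\,(1-(-\pi\cdot t)^J)$ is a polynomial in $t$ of degree at most $J$, and it is within $2^{-J}$ of $c(n)_a$. We take the monomials of degree at most $J$ as features. Since $t_{a_0}=0$, at most $(J+1)^{K-1}$ are needed per cell. ■

**Proof of Theorem 3(a):** Take $\eta$ to be a small constant multiple of $\gamma^2$, $J$ a large constant multiple of $\ln(N/\gamma)$, and $m$ a large constant multiple of $d/\gamma^2$. Theorem 10 and Lemma 11 give a $\gamma$-simulator of size $L^{2K-2}\,\mathrm{poly}(1/\gamma)$. With $\eta$ rational, its computation is rational linear algebra on inputs of length $\mathrm{poly}(L,1/\gamma)$. Now apply Theorem 8. ■

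### 5.2 Learning from Identified Trajectories

With identities, a transition can be useful even when its source is far from the query. If the ratio $n_a/n_b$ is about right, and the other actions are relatively no more popular than in the query, then each agent's response can be reused as a comparison between $a$ and $b$.

Formally, let $a<b$ lie in the support $\mathcal S'$ of $n$. We say that $n'$ *serves $n$ on $\{a,b\}$* if it has the same support and the ratios $r_e=n'_e/n_e$ satisfy
$$\min\{r_a,r_b\}\ge\tfrac14\max_{e\in\mathcal S'}r_e .$$

**Lemma 12** *Fix $a<b$ and $J\ge1$, and draw $n$ and $m$ sources independently from $D$. The probability that $n_a,n_b>0$ but fewer than $J$ sources serve $n$ on $\{a,b\}$ is at most $CJL^{\max\{1,K-2\}}/m$.*

**Proof:** For a count vector whose support $\mathcal S'$ contains $a$ and $b$, let $k_e=\lfloor\log_2(n_e/n_a)\rfloor$ for $e\in\mathcal S'\setminus\{a\}$. Let $e^*$ be the largest element of $\mathcal S'\setminus\{a,b\}$, if there is one. Group these vectors by their support and by all $k_e$ with $e\ne e^*$. There are at most $CL^{\max\{1,K-2\}}$ groups.

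Sort each group by increasing $k_{e^*}$, or arbitrarily if there is no $e^*$. If $n'$ precedes $n$, then $r_e\le2r_a$ for all $e$ and $r_b\ge r_a/2$, so $n'$ serves $n$. Among any $m+1$ vectors, at most $J$ per group are therefore served by fewer than $J$ of the others. Exchangeability gives the bound. ■

We turn these comparisons into a draw using a Markov chain. Sampling from a chain driven by observed comparisons is an idea we take from Fotakis, Kalavasis and Tzamos [10].

**Proof of Theorem 3(b):** Let $J=\lceil4K^3\ln(2N/\gamma)\rceil$. Reserve a separate block of $\lceil CJL^{\max\{1,K-2\}}/\gamma\rceil$ transitions for each pair of actions. By Lemma 12, with probability at least $1-\gamma/2$, every pair in the support $\mathcal S'$ of the query $n$ has $J$ serving transitions in its block. If this fails, or if $|\mathcal S'|=1$, output $n$. In the latter case this output is exact.

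Otherwise, condition on the query and the sources. For each agent $i$, initialize a virtual action $\sigma_i$ to the least element of $\mathcal S'$. For $j=1,\dots,J$, do the following, with independent coins for each agent.

1. Choose a uniformly random pair $\{a,b\}\subseteq\mathcal S'$.
2. Take the $j$th serving transition in that pair's block. Let $r$ be its vector of ratios, and let $e$ be the action agent $i$ took in its outcome.
3. If both $\sigma_i$ and $e$ lie in $\{a,b\}$, set $\sigma_i=e$ with probability $\min\{r_a,r_b\}/r_e$.

Output the count vector of $\sigma_1,\dots,\sigma_N$.

Let $\pi=c_i(n)$. Since the strategy is multiplicative, the action in step 2 equals $e$ with probability $\pi_er_e/(\pi\cdot r)$, independently of earlier rounds. When $\sigma_i\in\{a,b\}$, step 3 therefore sets it to $e\in\{a,b\}$ with probability $\theta\pi_e$, where
$$\theta=\frac{\min\{r_a,r_b\}}{\pi\cdot r}\ge\frac14 .$$
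So each round is reversible with respect to $\pi$.

Let $a^*$ maximize $\pi$. From any value of $\sigma_i$, a round ends at $a^*$ with probability at least $K^{-2}\cdot\frac14\cdot K^{-1}$. Each round thus contracts the distance to $\pi$ by a factor $1-1/(4K^3)$. After $J$ rounds that distance is at most $\gamma/(2N)$.

The $\sigma_i$ are independent, so the output is within $\gamma/2$ of $X_n$. We have a $\gamma$-simulator of size $L^{\max\{2,K-1\}}\,\mathrm{poly}(1/\gamma)$, and Theorem 8 applies. ■

## 6 Lower Bounds

In this section $T$ is fixed, $\epsilon=\delta=1/10$, and $N$ is large. Multiplicative strategies make sense on real share vectors $f$, and it is convenient to let trajectories start from these. Call $f$ *admissible* if $\sum_af_a=1$ and every $f_a\ge N^{-1/4}$.

We use *random populations*, in which the agents' strategies are drawn independently and then fixed for all trajectories. Let $r(f)$ be the expected number of agents who respond to $f$ with action $K$, averaged over the draw of the population as well.

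**Lemma 13** *Suppose that head counts can be learned from $m\le N^{0.1}$ trajectories. Then there is a predictor with the following guarantee, for every random population and every distribution over admissible vectors. Given $m$ trajectories of the same kind started from that distribution, and a fresh $f$ from it, the predictor outputs a number within $N^{0.6}$ of $r(f)$ with probability at least $3/4$.*

**Proof:** Round each $Nf$ to a count vector, and choose a canonical state with those counts. Run the learner on the trajectories with their starts replaced in this way. Then draw one step of its model from the rounded test vector, and output the count of action $K$.

Rounding multiplies each choice probability by $1+O(N^{-3/4})$. The squared Hellinger distance between the two distributions of the next state is therefore $O(N^{-1/2})$, and their total variation distance is $O(N^{-1/4})$. Over all $m+1$ starts, the effect is $o(1)$.

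A true response count is a sum of $N$ independent indicators with mean $r(f)$. By Hoeffding's inequality it is within $N^{0.6}$ of $r(f)$ with probability $1-o(1)$. The predictor thus succeeds with probability at least $1-\delta-\epsilon/2-o(1)$. ■

### 6.1 Anonymous Trajectories

We store $\Omega(L)$ independent bits in the mean response at each of $\Omega(L^{2K-2})$ starts, while an anonymous trajectory reveals only $O(L)$ bits. A bit-counting argument of this kind appears in [11]. The work lies in making the responses at so many starts independently adjustable.

Let $k=K-1$. For $\theta,b\in\mathbb R^k$, let $f^\theta\propto(e^{-\theta_1},\dots,e^{-\theta_k},1)$, and give an agent of *type* $b$ the weights $(e^{b_1},\dots,e^{b_k},1)$. This agent responds to $f^\theta$ with action $K$ with probability $F(\theta-b)$, where
$$F(x)=\Big(1+\sum_{a=1}^ke^{-x_a}\Big)^{-1}.$$
The following lemma is proved in Appendix B.

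**Lemma 14** *There is a constant $C_0$ such that for every $0<h\le1$, some real function $\nu$ on $\mathbb R^k$ satisfies $\int\nu=0$, $\int|\nu|\le e^{C_0/h}$, and*
$$\int F(\theta-b)\,\nu(b)\,db=\mathrm I(\theta=0)\qquad\text{for all }\theta\in h\mathbb Z^k .$$

**Proof of Theorem 3(c):** Take $h=10C_0/L$, so that $\int|\nu|\le N^{0.1}$. The grid $\mathcal G=h\mathbb Z^k\cap[0,L/10]^k$ has $G=\Theta(L^{2k})$ points. Let the start be $f^\theta$ for uniform $\theta\in\mathcal G$. These vectors are admissible.

Let $\nu_\theta=\nu(\cdot-\theta)$, and let $g_0$ be the probability density proportional to $\sum_{\theta\in\mathcal G}|\nu_\theta|$. Then $g_0\ge N^{-0.2}\sum_\theta|\nu_\theta|$. Let $M=\lfloor N^{0.1}\rfloor$, and draw $\xi$ uniformly from $\{1,\dots,M\}^{\mathcal G}$. The function
$$g_\xi=g_0+N^{-0.3}\sum_\theta\xi_\theta\nu_\theta$$
is a probability density. Draw the agents' types independently from it. By Lemma 14,
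$$r(f^\theta)=r_0(\theta)+N^{0.7}\xi_\theta,$$
where $r_0$ does not depend on $\xi$.

A prediction within $N^{0.6}$ therefore determines $\xi_\theta$. Running the predictor of Lemma 13 at every grid point gives a vector $\hat\xi$ in which the expected fraction of correct coordinates is at least $3/4$. With probability at least $1/2$, at least half are correct.

Now fix the training starts and the predictor's coins, which are independent of $\xi$. Then $\hat\xi$ is a function of the observed counts, so it takes at most $(N+1)^{KTm}$ values. Each value agrees in at least half of its coordinates with at most a $2^GM^{-G/2}$ fraction of all $\xi$. Hence
$$(N+1)^{KTm}\,2^GM^{-G/2}\ge\tfrac12,$$
which gives $m=\Omega(G/T)$. ■

### 6.2 Identified Trajectories

An identified trajectory contains at least $N$ bits, so counting no longer helps. We show instead that the data depend, up to negligible error, on only a few linear functionals of the distribution of types in a group of agents. An exact statement of this kind is used in the study of logit panels [7]. Here we must also control the many observations made far from the test point.

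Let $q=\lfloor L/70\rfloor$. Put $x_t=1+t/q$ for $1\le t\le q$, and $y_j=1+j/q$ for $0\le j\le q$. The following lemma is proved in Appendix B.

**Lemma 15** *There are signed measures $\nu_1,\dots,\nu_q$ on $\{y_0,\dots,y_q\}$, each of total mass zero, such that $|\nu_t(y_j)|\le N^{0.1}$ and $\sum_j\nu_t(y_j)/(x_s+y_j)=\mathrm I(s=t)$.*

**Proof of Theorem 3(d):** Choose a constant $\tau\ge4$ so large that, for large $N$,
$$4e^q(2/\tau)^{q/100}\le N^{-2}. \tag{3}$$
Then choose a constant $B>1$ so large that
$$\sum_{u\in\mathbb Z^{K-1}\setminus\{0\}}2KB^{-\|u\|_\infty/K}\le\frac1{2\tau}. \tag{4}$$

*The starts.* A *site* is a vector $z\in\mathbb Z^{K-1}$ with $B^{\|z\|_\infty}\le N^{0.1}$. If $K\ge3$, we also require $\sum_az_a=0$. There are $G=\Theta(L^{\max\{1,K-2\}})$ sites. The start is uniform over the $Gq$ admissible vectors
$$f^{z,t}\propto(B^{z_1},\dots,B^{z_{K-1}},x_t).$$
Suppose for contradiction that $m\le Gq/10^4$ trajectories suffice.

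*The agents.* An agent of type $(z,y)$ has weights $(yB^{-z_1},\dots,yB^{-z_{K-1}},K-1)$. It responds to $f$ with action $K$ with probability $x/(x+y)$, where
$$x=x(f,z)=\frac{(K-1)f_K}{\sum_{a<K}f_aB^{-z_a}} .$$
Conditional on its not playing $K$, its action does not depend on $y$. Note that $x(f^{z,t},z)=x_t$.

Let $\kappa(f,z)=\min\{x,1/x\}$, and call $f$ *balanced* if all its shares are at least $1/(4K)$. Then
$$\kappa(f^{z',t},z)\le2KB^{-\|z'-z\|_\infty/K},\qquad \kappa(f,z)\le4K^2B^{-\|z\|_\infty/K}\ \text{ for balanced }f. \tag{5}$$
For $K=2$ these bounds are immediate. For $K\ge3$ they hold because a vector $u$ with zero sum has $\max_au_a\ge\|u\|_\infty/K$.

For each site $z$, draw an independent standard Gaussian vector $\xi_z\in\mathbb R^q$. Create a group of $\lfloor N/(2G)\rfloor$ agents of types $(z,y)$, with the values $y$ drawn independently from
$$\mathrm{Unif}\{y_0,\dots,y_q\}+N^{-0.2}\sum_t\xi_{z,t}\nu_t .$$
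This is a distribution when $\|\xi_z\|_\infty\le L$. If that condition fails, use the uniform distribution instead.

Divide the remaining agents as evenly as possible among the actions, and give each weight $N^4$ on its own action and 1 on the others. With probability $1-o(1)$, none of them ever deviates during training. At a cost of $o(1)$ we may treat them as deterministic in training, so that every state after a start is balanced.

*A second population.* Fix the training starts and the test site $z$. Call a training start *near* if it is at site $z$. Let $m_z$ be the number of near starts, and let $\Lambda$ be the sum of $\kappa(f,z)$ over the other starts. By (4), (5) and Markov's inequality, with probability at least $0.98-o(1)$,
$$m_z\le q/100,\qquad\Lambda\le q/(200\tau),\qquad\|z\|_\infty\ge\sqrt L. \tag{6}$$

Let $J=\lfloor q/100\rfloor$. Let $\mathcal U$ be the span of the functions
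$$y\mapsto\frac{y^\ell}{\prod_{\text{near starts }f^{z,t}}(y+x_t)},\qquad -J\le\ell\le m_z+J,$$
where the product counts multiplicity. Let $W=\{(\int u\,d\nu_t)_{t\le q}:u\in\mathcal U\}$, and let $\Pi$ be the orthogonal projection onto $W$. Under (6), $\dim W\le0.04q$.

Define $\xi'$ from $\xi$ by replacing $\xi_z$ with its reflection $2\Pi\xi_z-\xi_z$. Given the training starts and the test vector, $\xi'$ has the same distribution as $\xi$. With probability $1-o(1)$, both $\|\xi_z\|_\infty$ and $\|\xi'_z\|_\infty$ are at most $L$. In that case the two distributions of $y$ give the same mean to every function in $\mathcal U$.

*The data cannot distinguish the two.* Assume (6) and these two norm bounds. We switch the agents of group $z$ from one distribution to the other, one at a time. Fix the types and coins of all agents but the one being switched. The data are then determined by this agent's responses. Let $\alpha$ list its responses to the near starts, and let $\beta$ list all its other responses.

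Given $y$, the probability of $(\alpha,\beta)$ factors as $\pi_\alpha(y)\,\pi_{\alpha,\beta}(y)$. The first factor is a multiple of $y^\ell/\prod_{\rm near}(y+x_t)$ for some $0\le\ell\le m_z$, and $\sum_\alpha\pi_\alpha(y)=1$. The second is a product of choice probabilities, at starts that are not near and at balanced states determined by earlier responses.

Now let $y$ be complex, with $1/\tau\le|y|\le\tau$. At each state in the second factor, $\tau\kappa\le1/2$ by (4), (5) and (6). The $K$ choice probabilities there are analytic in $y$, and their moduli sum to
$$\frac{x+|y|}{|x+y|}\le\frac{1+\tau\kappa}{1-\tau\kappa}\le e^{3\tau\kappa}.$$
By (5) and (6), the values of $\kappa$ at the at most $mT$ balanced states sum to $o(1)$, uniformly over the responses. Summing out the responses from last to first gives
$$\sum_\beta|\pi_{\alpha,\beta}(y)|\le e^{3\tau\Lambda+o(1)}\le e^q .$$

By Cauchy's estimates, the $\ell$th Laurent coefficient of the vector $(\pi_{\alpha,\beta})_\beta$ has $\mathcal L_1$ norm at most $e^q\tau^{-|\ell|}$. For real $y\in[1,2]$, discarding the terms with $|\ell|>J$ therefore costs at most $N^{-2}$ in $\mathcal L_1$, by (3).

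After this truncation, every product $\pi_\alpha\pi_{\alpha,\beta}$ lies in $\mathcal U$, so it has the same mean under both distributions of $y$. One switch thus changes the distribution of the data by at most $2N^{-2}$ in $\mathcal L_1$. All the switches together change it by at most $2/N$.

*The correct answers differ.* The test index $t$ is uniform and independent of $W$. Since $\sum_t\Pi_{tt}=\dim W$, under (6) we have $\Pi_{tt}\le1/2$ with probability at least $0.92$. In that case $\xi_{z,t}-\xi'_{z,t}$ is Gaussian with variance $4(1-\Pi_{tt})\ge2$, so its magnitude exceeds $N^{-0.1}$ with probability $1-o(1)$. By Lemma 15, the two values of $r(f^{z,t})$ then differ by at least
$$\lfloor N/(2G)\rfloor\,N^{-0.3}>2N^{0.6}.$$

So with probability at least $0.9-o(1)$, the two random populations generate data that are $o(1)$ apart, and no prediction is correct for both. The predictor's success probabilities under $\xi$ and $\xi'$ therefore sum to at most $1.1+o(1)$. By Lemma 13 they sum to at least $3/2$, a contradiction. Hence $m>Gq/10^4=\Omega(L^{\max\{2,K-1\}})$. ■

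## 7 Conclusions and Future Work

The head counts of a multiplicative crowd can be learned from exponentially fewer trajectories than its full state. Anonymity costs only a constant factor when there are two actions, and it squares the sample complexity when there are more.

Our bounds are tight in $N$ only. We have not optimized the dependence on $T$ and $\epsilon$, and unlike the algorithms of [13], ours are not polynomial in $K$. Other open directions include the optimal identified rate for general linear-fractional strategies, and the intermediate setting in which only a panel of the agents is identified.

## A Proofs from Section 4

We identify finitely supported signed measures on $\mathbb Z^K$ with Laurent polynomials in $z_1,\dots,z_K$. The sum of the absolute values of the coefficients, written $\|\cdot\|_1$, is submultiplicative. The distribution of $X_p$ is $\Phi=\prod_i(p_i\cdot z)$. Multiplication by $\zeta_{ab}=z_a/z_b$ is translation by $\mathbf e_a-\mathbf e_b$, where the $\mathbf e_a$ are the standard basis vectors.

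### A.1 A Smoothness Bound

For any two pairs $a\ne b$ and $a'\ne b'$, possibly the same pair,
$$\|(\zeta_{ab}-1)\Phi\|_1\le\frac C{\sqrt{1+V_{ab}}},\qquad\|(\zeta_{ab}-1)(\zeta_{a'b'}-1)\Phi\|_1\le\frac C{\sqrt{(1+V_{ab})(1+V_{a'b'})}}. \tag{7}$$

To see this, we use the classical device of extracting fair coins from a sum [14]. Let each agent draw two independent actions from its row and choose between them with a fair coin. Let $M_{ab}$ count the agents who drew the unordered pair $\{a,b\}$. Given the draws, the distribution of the counts is a monomial times $\prod_{a<b}((1+\zeta_{ab})/2)^{M_{ab}}$.

By unimodality, $\|(\zeta-1)((1+\zeta)/2)^M\|_1$ is twice the largest binomial probability, which is at most $C/\sqrt{1+M}$. Conditionally on the draws, (7) therefore holds with $M$ in place of $V$. If the two pairs coincide, we first split their coins into two nearly equal halves.

Finally, $M_{ab}$ is a sum of independent indicators with mean $2V_{ab}$, so
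$$\mathrm E\frac1{1+M_{ab}}=\int_0^1\mathrm E\,t^{M_{ab}}\,dt\le\int_0^1e^{-2V_{ab}(1-t)}\,dt\le\frac2{1+V_{ab}} .$$
Averaging over the draws and applying Cauchy–Schwarz gives (7).

### A.2 Proof of Lemma 4

We may assume $\|s\|_p<\infty$, so that $s(\mathcal S)=0$. Take a maximum spanning tree of the complete graph on $\mathcal S$ with edge weights $V_{ab}$. For a tree edge $ab$, let $A_{ab}$ be the component containing $a$ after the edge is deleted. Then
$$s=\sum_{\text{tree edges }ab}s(A_{ab})\,(\mathbf e_a-\mathbf e_b).$$
Each tree edge is a heaviest edge across its cut. Thus $v_{A_{ab}}\le K^2V_{ab}$, and $|s(A_{ab})|\le K\|s\|_p\sqrt{V_{ab}}$. By (7), a unit step along this edge costs at most $C/\sqrt{1+V_{ab}}$. The triangle inequality gives the lemma.

### A.3 Proof of Lemma 5

Let $g_{iab}=p'_{ia}p_{ib}-p'_{ib}p_{ia}$ and $g_{ab}=\sum_ig_{iab}$. Then $|g_{iab}|\le3\eta\,p_{ia}p_{ib}$, and
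$$p'_i-p_i=\sum_{a<b}g_{iab}(\mathbf e_a-\mathbf e_b).$$
In particular, $|g_{ab}|\le3\eta V_{ab}$ and $|\Delta(A)|\le3\eta v_A$.

*Interpolation.* For $0\le t\le 1$, let $p(t)=p+t(p'-p)$. Let $\Phi_t$ be its polynomial, and let $\Phi_t^{-i}$ omit the factor of agent $i$. Then
$$\dot\Phi_t=\sum_i\sum_{a<b}g_{iab}(\zeta_{ab}-1)z_b\Phi_t^{-i},\qquad z_b\Phi_t^{-i}-\Phi_t=\sum_{c\ne b}p_{ic}(t)\,z_c(\zeta_{bc}-1)\Phi_t^{-i}.$$
Replacing $p$ by $p(t)$ and deleting one row changes each $1+V_{ab}$ by at most a constant factor. So (7) gives
$$\Big\|\dot\Phi_t-\sum_{a<b}g_{ab}(\zeta_{ab}-1)\Phi_t\Big\|_1\le C\eta\sum_{a<b}\sum_{c\ne b}\frac{\sum_ip_{ia}p_{ib}p_{ic}}{\sqrt{(1+V_{ab})(1+V_{bc})}}\le C\eta . \tag{8}$$
The last step uses $\sum_ip_{ia}p_{ib}p_{ic}\le\min\{V_{ab},V_{bc}\}$.

*Cancelling the drift.* For real $y$ with fractional part $\{y\}$, let
$$E_{ab}(y)=\zeta_{ab}^{\lfloor y\rfloor}\big(1+\{y\}(\zeta_{ab}-1)\big).$$
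This is the distribution of $\mathbf e_a-\mathbf e_b$ times an unbiased random rounding of $y$. It is continuous in $y$, and away from the integers
$$E_{ab}'(y)=(\zeta_{ab}-1)E_{ab}(y)-\{y\}\zeta_{ab}^{\lfloor y\rfloor}(\zeta_{ab}-1)^2 .$$

Let $H_t=\Phi_t\prod_{a<b}E_{ab}((1-t)g_{ab})$. In $\dot H_t$, the first terms of the derivatives $E'_{ab}$ combine with $\dot\Phi_t$ to give the expression in (8), multiplied by a distribution. By (7), the second terms contribute at most $\sum_{a<b}C|g_{ab}|/(1+V_{ab})\le C\eta$. Hence $\|\dot H_t\|_1\le C\eta$ for all but finitely many $t$, and $\|H_1-H_0\|_1\le C\eta$.

Now $H_1$ is the distribution of $X_{p'}$. Also, $H_0$ is the distribution of $X_p+W$, where $W=\sum_{a<b}W_{ab}(\mathbf e_a-\mathbf e_b)$ and the $W_{ab}$ are unbiased roundings of the $g_{ab}$, independent of each other and of $X_p$.

We have $\mathrm EW=\Delta$. Since $\mathrm{Var}\,W_{ab}\le|g_{ab}|$, we also have $\mathrm{Var}\,W(A)\le3\eta v_A$, and so $\mathrm E\|W-\Delta\|_p\le C\sqrt\eta$. By Lemma 4, every $s\in\mathbb Z^K$ satisfies
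$$d_{TV}(X_{p'},X_p+s)\le C\eta+C\,\mathrm E\|W-s\|_p\le C\big(\sqrt\eta+\|s-\Delta\|_p\big). \tag{9}$$

*Rounding.* Take $s=[x]$ and $\omega=\sqrt\eta+\lambda$. We may assume $\omega\le1/10$, since otherwise the lemma is trivial. Fix $A$.

If $\omega^2v_A\le1/25$, then $|x(A)|\le3\omega^2v_A+\omega\sqrt{1+v_A}<1$. Hence $s(A)=0$, and
$$|s(A)-\Delta(A)|\le3\omega^2v_A\le\omega\sqrt{v_A}.$$
Otherwise $v_A>4$ and $5\omega\sqrt{v_A}>1$, so
$$|s(A)-\Delta(A)|\le C+\omega\sqrt{1+v_A}\le C\omega\sqrt{v_A}.$$
Thus $\|s-\Delta\|_p\le C\omega$, and (9) gives the lemma.

### A.4 Proof of Lemma 6

Take $R_0$ pilot samples, the first of which we call $X^{(1)}$. Let $\sigma_A$ be the difference between the largest and smallest values of $X(A)$ among them. Define the symmetric convex set
$$\mathcal B=\{x\in\mathbb R^K:|x(A)|\le\sigma_A\text{ for all }A\}.$$
For rational $0<\kappa\le1$, let $U$ be uniform on $Q=\kappa\mathcal B\cap\mathbb Z^K$. Let $H$ be the distribution of $U$ plus a uniformly chosen one of $R_1$ further samples. The integer points of a rational polytope of fixed dimension can be counted in polynomial time [1], so $U$ can be sampled efficiently by bisection.

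Given the pilot samples, the mean $\bar H$ of $H$ is the distribution of $X_p+U$. Since $\mathrm E\sigma_A\le2\sqrt{R_0v_A}$, Lemma 4 gives $\mathrm E\,d_{TV}(\bar H,X_p)\le C\kappa\sqrt{R_0}$.

Let $Z=(X^{(1)}+2\mathcal B)\cap\mathbb Z^K$. By exchangeability, a fresh sample falls outside the pilot range for some $A$ with probability at most $2^{K+1}/R_0$. So the expected mass of $H$, and of $\bar H$, outside $Z$ is at most $C/R_0$.

Given the pilot samples, $\mathrm{Var}\,H(x)\le\bar H(x)/(R_1|Q|)$. By Cauchy–Schwarz,
$$\mathrm E\sum_{x\in Z}|H(x)-\bar H(x)|\le\sqrt{|Z|/(R_1|Q|)} .$$
The usual volume argument, in the span of $\mathcal B$, covers $2\mathcal B$ by $(1+8/\kappa)^K$ translates of $(\kappa/2)\mathcal B$. Any such translate contains at most $|Q|$ integer points, because their differences lie in $Q$. Altogether,
$$\mathrm E\,d_{TV}(H,X_p)\le C\left(1/R_0+\kappa\sqrt{R_0}+(\kappa^KR_1)^{-1/2}\right).$$
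Choosing $R_0$, then $1/\kappa$, then $R_1$ polynomially large in $1/\beta$ proves the lemma.

## B Proofs from Section 6

### B.1 Proof of Lemma 14

Let $E_0,\dots,E_k$ be independent standard exponential variables, and let $Z_a=\ln(E_0/E_a)$. Conditioning on $E_0$ shows that $Z$ has distribution function $F$. Its characteristic function is
$$\chi(\omega)=\Gamma\Big(1+i\sum_a\omega_a\Big)\prod_a\Gamma(1-i\omega_a).$$
The function $1/\Gamma(1+iu)$ is entire, and by Stirling's formula its modulus is at most $Ce^{C|u|}$ when $|\mathrm{Im}\,u|\le1$. By Cauchy's estimates, the derivatives of $1/\chi$ of order at most $2k$ are bounded by $Ce^{C\|\omega\|_2}$ on $\mathbb R^k$.

Fix a real Schwartz function $\psi$ with compactly supported Fourier transform, such that $\psi(0)=1$ and $\psi$ vanishes on the rest of $\mathbb Z^k$. For instance, multiply $\prod_a\sin(\pi x_a)/(\pi x_a)$ by the Fourier transform of an even smooth probability density with compact support. Let $\psi_h=\partial_1\cdots\partial_k[\psi(\cdot/h)]$, and define $\nu$ by
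$$\hat\nu=\hat\psi_h/\chi,\qquad\text{where }\hat g(\omega)=\int g(x)e^{i\omega\cdot x}\,dx .$$

The function $\hat\nu$ is smooth and Hermitian, is supported on $\|\omega\|_2\le C/h$, and vanishes at 0. So $\nu$ is a real Schwartz function with integral zero. The derivatives of $\hat\nu$ of order at most $2k$ are bounded by $e^{C/h}$. Fourier inversion therefore gives $|\nu(b)|\le e^{C/h}(1+\|b\|_2^2)^{-k}$, and so $\int|\nu|\le e^{C_0/h}$.

By construction, the convolution of $\nu$ with the density of $Z$ is $\psi_h$. Integrating over the orthant $\{x\le\theta\}$ gives $\int F(\theta-b)\nu(b)\,db=\psi(\theta/h)$, as required.

### B.2 Proof of Lemma 15

Consider the rational function
$$R_t(x)=\prod_{s\ne t}\frac{x-x_s}{x_t-x_s}\ \prod_{j=0}^q\frac{x_t+y_j}{x+y_j}.$$
It satisfies $R_t(x_s)=\mathrm I(s=t)$. Let $\nu_t(y_j)$ be its residue at $-y_j$. Since $R_t$ has only simple poles and is $O(x^{-2})$ at infinity, we have $R_t(x)=\sum_j\nu_t(y_j)/(x+y_j)$ and $\sum_j\nu_t(y_j)=0$.

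The numerator of the residue has $2q$ factors, each of magnitude at most 4. Its denominator has magnitude
$$\frac{(t-1)!\,(q-t)!}{q^{q-1}}\cdot\frac{j!\,(q-j)!}{q^q}\ge(2e)^{-2q}.$$
Hence $|\nu_t(y_j)|\le(8e)^{2q}\le e^{7q}\le N^{0.1}$.
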